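\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Limits of Degree Reduction for Loops\\ by Non-Polynomial Changes of Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present lower bounds on the degree of change-of-bases abstractions of loops. The bounds allow non-polynomial basis functions and any number of abstract variables. For every $D\ge2$, the real loop with the two assignments $x:=x+1$ and $x:=-x^D/2$ has no non-constant continuous abstraction of degree less than $D$. For the integer loop with assignments $x:=x+1$ and $x:=-x^D$, we allow arbitrary basis functions and show that an abstraction of degree less than $D$ can only track $x$ modulo a constant.

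For a single assignment $x:=f(x)$, the answer depends on the regularity of the basis. Suppose that $f$ is a real entire function that folds the unstable interval of a repelling cycle. Then a smooth abstraction that is non-constant on this interval has degree at least $\deg f$, and none exists if $f$ is transcendental. On the other hand, a generic real polynomial of any degree has an injective continuous abstraction of degree two.
\end{abstract}

\section{Introduction}

In this paper, we ask how far a \emph{Change-of-Bases} (CoB) transformation can lower the degree of a loop when the basis functions need not be polynomials. Sankaranarayanan~\cite{San} abstracts a loop by a continuous map $\alpha$ that turns each update $F$ into a polynomial update $G$, in the sense that $\alpha\circ F=G\circ\alpha$. Given a degree limit for $G$ and a finite set of basis functions, his procedure searches their span for the components of $\alpha$. The basis is chosen by the user and may contain functions such as sines and exponentials. A failed search therefore leaves open whether a better basis would have succeeded.

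For Ordinary Differential Equations (ODEs), a good basis is always available. Every polynomial ODE has an injective quadratic abstraction, and so do ODEs with elementary right-hand sides~\cite{KP}. We show that loops behave differently, even over one variable. We make three contributions:
\begin{enumerate}
\item[(a)] We give loops of every degree $D\ge 2$, with one variable and two transitions, whose continuous abstractions of degree less than $D$ are all constant (Corollary~\ref{cor:two}). Thus the degree reduction of~\cite{San} can fail for every basis that its definition permits.
\item[(b)] For a single transition given by a real entire function with a \emph{folded} repelling cycle, we show that no smooth injective transformation lowers the degree, or makes a transcendental update polynomial (Theorem~\ref{thm:smooth}).
\item[(c)] We show that a generic polynomial loop with one variable and one transition has an injective continuous abstraction of degree two (Theorem~\ref{thm:generic}). In particular, smoothness cannot be weakened to continuity in~(b).
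\end{enumerate}
The bounds in (a) and (b) are tight for polynomial updates, since the identity map attains them.

\subsection{Motivating Examples}

\begin{example}\label{ex:two}
Consider the real program
\begin{center}
\texttt{while (*) \{ if (*) x := x + 1; else x := -x*x*x/2; \}}
\end{center}
One of its branches is affine, and the other, taken alone, has an injective continuous quadratic abstraction. Nevertheless, every continuous $\alpha:\R\to\R^m$ that makes both branches quadratic is constant. \qed
\end{example}

\begin{example}\label{ex:sin}
The ODE $\dot x=2\sin x$ becomes quadratic in the basis $(x,\sin x,\cos x)$. For the loop $x:=2\sin x$, every smooth basis in which the update is polynomial, of whatever degree, is constant on $[-2,2]$. Such an abstraction retains no information after one iteration. \qed
\end{example}

\begin{example}\label{ex:cubic}
Every smooth quadratic abstraction of the loop $x:=x^3-4x$ is constant. Now consider the quadratic update
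\[
(x,w_1,w_2):=\Big(w_2-4x,\ \frac{w_1-x^2}{\varepsilon},\ \frac{w_2-xw_1}{\varepsilon}\Big).
\]
If $\varepsilon$ is small, a run that stays in a fixed bounded set satisfies $w_1\approx x^2$ and $w_2\approx x^3$, so it nearly follows the cubic loop. The error can be absorbed by a continuous change of the variable $x$. This gives an exact injective abstraction on the Cantor set of states with bounded runs. With more variables, the same idea covers all of $\R$. \qed
\end{example}

\subsection{Related Work}

Polynomialization and quadratization of ODEs are surveyed by Kramer and Pogudin~\cite{KP}. Goyal and Benner~\cite{GB} use neural networks as the basis for quadratic embeddings of ODEs. For loops, de Oliveira et al.~\cite{OBP} linearize solvable updates using monomials, and Sontag~\cite{Son} treats polynomial realizations and linear embeddings algebraically. Bournez~\cite{Bou} identifies other tasks that polynomial ODEs can perform and polynomial maps cannot.

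If $\alpha$ is a non-constant polynomial in one variable, then $\alpha\circ f=G\circ\alpha$ gives $\deg f\le\deg G$ by comparing degrees. For continuous $\alpha$, there are topological obstructions to \emph{affine} abstractions, such as the presence of several limit sets~\cite{LOS}. We are not aware of an earlier obstruction to quadratic abstractions that applies to every continuous $\alpha$ in every dimension.

\paragraph{Techniques:} Contribution (a) uses the $p$-adic interpolation of orbits due to Bell~\cite{Bell}, in the form given by Poonen~\cite{Poo}. We adapt Poonen's proof to two-sided orbits of maps that need not be invertible. Idempotent reductions of such maps also appear in the work of Xie~\cite{Xie}. Contribution (b) is closest to the theorems of Buff and Epstein~\cite{BE} and Inou~\cite{Inou}, which extend local conjugacies between \emph{one-dimensional} complex maps. We borrow from Inou the idea of passing to a map that is semi-conjugate to both systems; see also the common right factors of Eremenko and Rubel~\cite{ER}. Contribution (c) combines the graph transform~\cite{HPS} with structural stability, in the manner of slow-manifold realizations of flows~\cite{Vak}.

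\paragraph{Organization:} Section~\ref{sec:prelim} gives definitions and two lemmas on functional equations. Section~\ref{sec:two} treats loops with two transitions. Sections~\ref{sec:smooth} and~\ref{sec:cont} treat smooth and continuous abstractions of a single transition.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{simple loop} over $X\subseteq\R^n$ is given by updates $F_1,\dots,F_k:X\to X$. A map $\alpha:X\to\R^m$ is a \emph{CoB transformation of degree $d\ge1$} if there are real polynomial maps $G_i:\R^m\to\R^m$ of degree at most $d$ with
\[
\alpha(F_i(x))=G_i(\alpha(x))\qquad\text{for all }x\in X\text{ and all }i.
\]
\end{definition}

\paragraph{Note:} For continuous $\alpha$, this is the condition on updates in~\cite[Section 3.2]{San}. It is imposed there on all states, regardless of the guards. Our lower bounds therefore hold whichever guards and initial conditions are attached to the loop. We state the regularity of $\alpha$ separately in each result, and \emph{smooth} means $C^\infty$.

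\medskip
We write $f^j$ for the $j$th iterate of a map, $|\cdot|$ for the maximum norm, and $\|U\|_r$ for $\max_{|z|=r}|U(z)|$. We use three classical facts.
\begin{itemize}
\item (Poincar\'e~\cite{Mil}) If $f$ is entire, $f(a)=a$, and $\lambda=f'(a)$ has $|\lambda|>1$, then there is a unique entire $\psi$ with $\psi(0)=a$, $\psi'(0)=1$ and $\psi(\lambda s)=f(\psi(s))$. It is real on $\R$ if $f$ and $a$ are real. We call it the \emph{Poincar\'e function} of $f$ at $a$.
\item (B\"ottcher~\cite{Mil}) If $g$ is a polynomial of degree $q\ge2$, there is a conformal map $b$ from some $\{|w|>R\}$, $R>1$, onto a punctured neighborhood of $\infty$, with $b(\infty)=\infty$ and $b(w^q)=g(b(w))$.
\item (P\'olya~\cite{Pol}) There is $c>0$ such that $\|A\circ B\|_r\ge\|A\|_{c\|B\|_{r/2}}$ for all entire $A,B$ with $B(0)=0$.
\end{itemize}

The first lemma is also classical. We include its short proof.

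\begin{lemma}\label{lem:poincare}
Let $G:\C^m\to\C^m$ be a polynomial map and $|\lambda|>1$.
\begin{enumerate}
\item A formal series $\Phi\in\C[[s]]^m$ with $\Phi(\lambda s)=G(\Phi(s))$ defines an entire map.
\item If $\lambda$ and $G$ are real, a smooth $\varphi:\R\to\R^m$ with $\varphi(\lambda s)=G(\varphi(s))$ extends to an entire map.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) After a translation, $\Phi=\sum_{k\ge1}\Phi_ks^k$ and $G(y)=Ay+Q(y)$, where $Q$ has no terms of degree less than two. Then $(\lambda^kI-A)\Phi_k$ is the coefficient of $s^k$ in $Q(\Phi)$, which involves only $\Phi_1,\dots,\Phi_{k-1}$. Choose $K$ so that $(\lambda^kI-A)^{-1}$ has norm at most $1$ for $k>K$. Put $\sigma_N=\sum_{k\le N}|\Phi_k|r^k$, and let $C$ be the sum of the absolute values of the coefficients of $Q$. For $N>K$,
\[
\sigma_N\le\sigma_K+C\sigma_{N-1}^2\qquad\text{provided }\sigma_{N-1}\le1.
\]
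Take $r>0$ so small that $2\sigma_K\le1$ and $4C\sigma_K\le1$. By induction, $\sigma_N\le2\sigma_K$ for all $N$, so $\Phi$ has a positive radius of convergence. The equation multiplies this radius by $|\lambda|$, so it is infinite.

(2) The Taylor series $\Phi$ of $\varphi$ at $0$ is entire by (1). Let $L$ be a Lipschitz constant for $G$ on a ball containing $\varphi([-1,1])$ and $\Phi([-1,1])$. For $|s|\le1$ and every fixed $k$,
\[
|\varphi(s)-\Phi(s)|\le L^j\,|\varphi(\lambda^{-j}s)-\Phi(\lambda^{-j}s)|=O(L^j|\lambda|^{-jk})\quad\text{as }j\to\infty.
\]
Hence $\varphi=\Phi$ on $[-1,1]$, and the equation extends this to $\R$.
\end{proof}

The next lemma compares degrees without reference to the dimension $m$.

\begin{lemma}\label{lem:growth}
Let $U:\C\to\C^m$ be entire and non-constant, let $g$ be entire, and let $G$ be a polynomial map of degree at most $d$, where $d\ge1$. If $U\circ g=G\circ U$, then $g$ is a polynomial of degree at most $d$.
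\end{lemma}
\begin{proof}
The function $\mu(t)=\log\max(1,\|U\|_{e^t})$ is non-decreasing, unbounded, and convex by the three circles theorem. Suppose that the conclusion fails. Cauchy's estimate then gives $\|g-g(0)\|_r\ge c'r^{d+1}$ for $r\ge1$, with $c'>0$. Apply P\'olya's inequality to $g-g(0)$ and the components of $U(\cdot+g(0))$. This gives $\|U\circ g\|_r\ge\|U\|_{r^{d+1/2}}$ for large $r$. Therefore
\[
\mu\big((d+\tfrac12)t\big)\le d\,\mu(t)+O(1)\qquad\text{as }t\to\infty.
\]
By convexity, the left side is at least $(d+\tfrac12)\mu(t)-(d-\tfrac12)\mu(0)$. So $\mu$ is bounded, a contradiction.
\end{proof}

\section{Loops with Two Transitions}\label{sec:two}

A merely continuous $\alpha$ has no Taylor series, so the lemmas above do not apply to it. We will manufacture a series from the values of $\alpha$ by $p$-adic interpolation, and then read that series over $\C$.

\subsection{Interpolating Two-Sided Orbits}

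\begin{lemma}\label{lem:padic}
Let $p$ be an odd prime and $P:\Z_p^m\to\Z_p^m$ a polynomial map with coefficients in $\Z_p$. There is an integer $M\ge1$ with the following property. For every sequence $(y_j)_{j\in\Z}$ in $\Z_p^m$ with $y_{j+1}=P(y_j)$, there is a series $\Phi\in\Q_p[[s]]^m$, convergent on $M\Z_p$, such that $y_j=\Phi(j)$ for all $j\in M\Z$.
\end{lemma}
\begin{proof}
Let $J_P$ be the Jacobian of $P$. The map $(y,v)\mapsto(P(y),J_P(y)v)$ acts on the finite set $(\Z/p^2\Z)^{2m}$. Choose $M$ so that its $M$th iterate is idempotent. Each $y_{Mj}$ lies in the image of $P^M$, so $y_{M(j+1)}\equiv y_{Mj}\pmod{p^2}$ for all $j\in\Z$. It follows that $A=J_{P^M}(y_0)$ satisfies $A^2\equiv A\pmod p$. Put
\[
z_j=\frac{y_{Mj}-y_0}{p}\in\Z_p^m,\qquad Q(z)=\frac{P^M(y_0+pz)-y_0}{p}.
\]
Then $z_{j+1}=Q(z_j)$. The coefficients of $Q$ lie in $\Z_p$, and $Q(z)\equiv Az\pmod p$ coefficientwise. Hence $Q\circ Q\equiv Q\pmod p$.

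Let $\sigma$ be the linear operator $\varphi\mapsto\varphi\circ Q$ on the polynomial ring $\Z_p[z]$. We have shown that $\sigma(\sigma-1)$ maps this ring into $p\Z_p[z]$. So $\sigma^k(\sigma-1)^k$ maps it into $p^k\Z_p[z]$. Apply this operator to the coordinate functions and evaluate at $z_{j-k}$. With $\Delta$ the forward difference of sequences, we obtain
\[
(\Delta^kz)_j\equiv0\pmod{p^k}\qquad\text{for all }j\in\Z,\ k\ge0.
\]
Since $k!$ has $p$-adic valuation at most $k/2$, the sum $Z(s)=\sum_k\binom sk(\Delta^kz)_0$ is a power series that converges on $\Z_p$. Since $\Delta^kz\to0$ uniformly on $\Z$, the binomial expansion of the shift $(1+\Delta)^jz$ is valid for negative $j$ as well as positive $j$. Thus $Z(j)=z_j$ for all $j\in\Z$. We take $\Phi(s)=y_0+pZ(s/M)$.
\end{proof}

\subsection{The Lower Bound}

We use Cassels' embedding theorem~\cite{Cas}: given a finitely generated extension $K$ of $\Q$ and a finite subset of $K$, there are infinitely many primes $p$ for which some embedding $K\to\Q_p$ sends that subset into $\Z_p$.

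\begin{theorem}\label{thm:two}
Let $f\in\Q[x]$ have degree $D\ge2$ and a negative leading coefficient, and let $f(0)=0$. Let $\Omega$ be the set of states reachable from $0$ by the updates $x+1$ and $f(x)$. Let $\alpha:\Omega\to\R^m$ be an arbitrary function such that
\[
\alpha(x+1)=P(\alpha(x)),\qquad\alpha(f(x))=G(\alpha(x))\qquad(x\in\Omega)
\]
for real polynomial maps $P$ and $G$. If $\deg G<D$, there is an integer $M\ge1$ such that $\alpha(x+M)=\alpha(x)$ for all $x\in\Omega$.
\end{theorem}
\begin{proof}
A \emph{word} is a finite composition $w$ of the two updates. It is a non-constant polynomial in $\Q[x]$. We write $G_w$ for the corresponding composition of $P$ and $G$, so that $\alpha\circ w=G_w\circ\alpha$.

\emph{Step 1: $\Omega+\Z=\Omega$.} The value $f(n)$ is a negative integer of arbitrarily large size for suitable positive integers $n$, so $\Z\subseteq\Omega$. Now let $w$ be a word that uses $f$. For some integer $B\ge1$, we have $w(s)\in w(0)+\Z$ whenever $s\in B\Z$. Moreover, $w$ is unbounded below on $B\Z$: it has odd degree if $D$ is odd, and a negative leading coefficient if $D$ is even. So $\Omega$ contains arbitrarily negative elements of $w(0)+\Z$, and hence all of them.

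\emph{Step 2: interpolation.} Let $K$ be the field generated by the coordinates of $\alpha(0)$ and the coefficients of $P$ and $G$. Embed $K$ in $\Q_p$, with $p$ odd, so that these generators lie in $\Z_p$. Every value $\alpha(w(0))=G_w(\alpha(0))$ lies in $K^m$ and is sent into $\Z_p^m$. By Step 1, the sequence $(\alpha(x+j))_{j\in\Z}$ is a two-sided orbit of $P$ for each $x\in\Omega$. Lemma~\ref{lem:padic} gives one integer $M$, and series $\Phi_x\in\Q_p[[s]]^m$, such that
\begin{equation}\label{eq:interp}
\alpha(x+j)=\Phi_x(j)\qquad(x\in\Omega,\ j\in M\Z).
\end{equation}
We claim that every word $w$ satisfies the identity of formal series
\begin{equation}\label{eq:word}
\Phi_{w(0)}\big(w(s)-w(0)\big)=G_w(\Phi_0(s)).
\end{equation}
Indeed, choose $B\ge1$ so that both $s$ and $w(s)-w(0)$ lie in $M\Z$ whenever $s\in B\Z$. Both sides of~\eqref{eq:word} converge near $0$ in $\Q_p$, and both equal $\alpha(w(s))$ at $s=Bp^i$ for all large $i$. These points accumulate at $0$, which proves the claim.

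\emph{Step 3: $\Phi_0$ is entire over $\C$.} The coefficients of $\Phi_0$, $P$ and $G$ generate a countable field of characteristic zero. Embed it in $\C$. The embedding fixes $\Q$ and preserves formal identities.

Let $n$ range over the infinitely many positive integers for which $f(n)$ is a negative integer. Then
\[
w_n(s)=f(s+n)-f(n)
\]
is a word: it consists of $n$ increments, then $f$, then $-f(n)$ increments. It fixes $0$ with multiplier $\lambda_n=f'(n)$, and $|\lambda_n|\to\infty$. By~\eqref{eq:word},
\begin{equation}\label{eq:wn}
\Phi_0\circ w_n=G_{w_n}\circ\Phi_0 .
\end{equation}
Fix one $n$ with $|\lambda_n|>1$, and let $\psi$ be the Poincar\'e function of $w_n$ at $0$. By~\eqref{eq:wn} and Lemma~\ref{lem:poincare}(1), the series $\Phi_0\circ\psi$ converges. Since $\psi'(0)=1$, the series $\Phi_0$ converges on some disc $|s|<\rho$.

Now let $n\to\infty$. Then $w_n(s)/\lambda_n\to s$ uniformly on $|s|\le\rho$. By Rouch\'e's theorem, for large $n$ the polynomial $w_n$ has a holomorphic inverse branch that fixes $0$ and maps the disc $|t|<\rho|\lambda_n|/2$ into the disc $|s|<\rho$. The formula $\Phi_0=G_{w_n}\circ\Phi_0\circ w_n^{-1}$ extends $\Phi_0$ to the former disc. Therefore $\Phi_0$ is entire.

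\emph{Step 4: conclusion.} Taking $w=f$ in~\eqref{eq:word} gives $\Phi_0\circ f=G\circ\Phi_0$. Since $\deg G<D$, Lemma~\ref{lem:growth} shows that $\Phi_0$ is constant. This is a statement about its coefficients, so it also holds over $\Q_p$. By~\eqref{eq:word}, every $\Phi_x$ is constant, and~\eqref{eq:interp} completes the proof.
\end{proof}

\begin{corollary}\label{cor:two}
Let $D\ge2$.
\begin{enumerate}
\item For the loop over $\Z$ with updates $x+1$ and $-x^D$, every CoB transformation of degree less than $D$ is periodic.
\item For the loop over $\R$ with updates $x+1$ and $-x^D/2$, every continuous CoB transformation of degree less than $D$ is constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) is Theorem~\ref{thm:two} with $\Omega=\Z$. For part (2), put $f(x)=-x^D/2$. We first show that $\Omega\subseteq\Z[1/2]$ is dense in $\R$. Let $v$ be the $2$-adic valuation. The iterates $f^i(1)$ provide points $x\in\Omega$ with $v(x)=-k$ for arbitrarily large $k$. Write
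\[
f(x+s)=f(x)+\sum_{i=1}^Dc_is^i,\qquad c_i=-\tfrac12\tbinom Di\,x^{D-i}.
\]
For $i\ge2$ we have $v(c_i)\ge-1-k(D-2)$. Put $j=\lceil(1+k(D-2))/2\rceil$. For $s\in2^j\Z$, all terms with $i\ge2$ are integers. Since $\Omega+\Z=\Omega$, it follows that
\[
\Omega\supseteq f(x)+2^jc_1\Z+\Z,\qquad\text{where}\quad v(2^jc_1)\le v(D)-kD/2.
\]
Thus $\Omega$ contains a coset of $2^{-\ell}\Z$ for arbitrarily large $\ell$, and is dense.

By Theorem~\ref{thm:two} and continuity, $\alpha$ has period $M$ on all of $\R$. So $\alpha\circ f=G\circ\alpha$ is uniformly continuous. But $f$ maps some arbitrarily short intervals onto intervals longer than $M$, and on such a short interval $\alpha\circ f$ takes every value of $\alpha$. Hence $\alpha$ is constant.
\end{proof}

\paragraph{Note:} Part (1) cannot be strengthened. For every $M$, the indicator functions of the residue classes modulo $M$ form a CoB transformation of degree one. Neither part needs a bound on the degree of the abstract update for $x+1$.

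\section{Smooth Abstractions of One Transition}\label{sec:smooth}

Let $f$ be a \emph{real entire} function, that is, an entire function with $f(\R)\subseteq\R$. Let $a\in\R$ be a repelling periodic point of period $N$, so that $\lambda=(f^N)'(a)$ has $|\lambda|>1$. Let $\psi$ be the Poincar\'e function of $f^N$ at $a$.

\begin{definition}
The \emph{unstable interval} of $a$ is $W(a)=\psi(\R)$. Equivalently, it is the union of the forward images under $f^N$ of a small real neighborhood of $a$. The point $a$ is \emph{folded} if $f^N$ is not injective on $W(a)$.
\end{definition}

Folding is typical of chaotic maps. If $a$ is not folded, then $\psi$ is injective on $\R$, and $W(a)$ contains no other periodic point. So a repelling periodic point is folded whenever it is a limit of other real periodic points.

Our plan is to use the fold to find a non-linear map $g$ that is semi-conjugate to both the loop and its abstraction. We then compare the degree of each with that of $g$.

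\subsection{A Common Extension}

\begin{lemma}\label{lem:factor}
Let $\theta:\C\to\C^k$ be entire and non-constant, let $E:\C^k\to\C^k$ be entire, and suppose that $\theta(\lambda s)=E(\theta(s))$ with $\lambda\neq0$. There are entire functions $h,g$ and a locally injective entire map $\Theta:\C\to\C^k$ such that
\[
\theta=\Theta\circ h,\qquad h(\lambda s)=g(h(s)),\qquad\Theta\circ g=E\circ\Theta.
\]
\end{lemma}
\begin{proof}
By the local normalization of analytic curves~\cite{Chi}, every non-constant holomorphic germ from $(\C,s)$ to $\C^k$ has the form $\nu\circ\varphi$, where $\varphi(s)=0$ and $\nu$ is an injective holomorphic germ at $0$. The germ $\nu$ is unique up to a biholomorphic change of parameter. We call its class the \emph{branch} of the given germ, and $\nu(0)$ the \emph{center} of the branch.

Each injective holomorphic map $\nu$ of a disc gives a chart on the set of branches, sending $t$ to the branch of $\nu$ at $t$. These charts are compatible by uniqueness. The resulting space is Hausdorff, because distinct branches with the same center have no other common point near that center.

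Let $h_0(s)$ be the branch of $\theta$ at $s$. The map $h_0$ is holomorphic and non-constant, so $S=h_0(\C)$ is a connected Riemann surface. The center map $\Theta_0:S\to\C^k$ is holomorphic and locally injective, so $S$ is not compact. By uniformization and Liouville's theorem, there is a universal covering $\pi:\C\to S$.

Define $g_0$ on $S$ by sending the branch $\nu$ to the branch of $E\circ\nu$. The equation for $\theta$ shows that $E\circ\nu$ is non-constant and that $g_0(h_0(s))=h_0(\lambda s)$. If $E\circ\nu=\nu'\circ\varphi'$ is the factorization above, then $g_0$ is given by $\varphi'$ in the charts $\nu$ and $\nu'$. So $g_0:S\to S$ is holomorphic.

Let $h$ be a lift of $h_0$ through $\pi$, and let $g$ be the lift of $g_0\circ\pi$ that fixes $h(0)$. Then $g(h(s))$ and $h(\lambda s)$ lift the same map and agree at $0$, so they are equal. Put $\Theta=\Theta_0\circ\pi$. Then $\theta=\Theta\circ h$, and $\Theta\circ g=E\circ\Theta$ holds on the open set $h(\C)$, hence everywhere.
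\end{proof}

The next lemma does not assume that $f$ is a polynomial. This is what allows us to treat transcendental updates.

\begin{lemma}\label{lem:semi}
Let $g$ be a polynomial of degree $q\ge2$, and let $u,f$ be entire with $u$ non-constant. If $u\circ g=f\circ u$, then $f$ is a polynomial of degree $q$.
\end{lemma}
\begin{proof}
Let $b$ be the B\"ottcher map of $g$. On the half-plane $H=\{\operatorname{Re}\zeta>\log R\}$, put
\[
v(\zeta)=u(b(e^\zeta)),\qquad v_j(\zeta)=v(q^j\zeta)=f^j(v(\zeta)).
\]
The function $v_j$ is non-constant and has period $\tau_j=2\pi i/q^j$. We claim that if $v(\zeta_1)=v(\zeta_2)$, and $v'$ vanishes at neither point, then $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_2$.

There is a biholomorphic map $\gamma$ from a disc about $\zeta_1$ onto a neighborhood of $\zeta_2$, with $\gamma(\zeta_1)=\zeta_2$ and $v\circ\gamma=v$. Then $v_j\circ\gamma=v_j$ for all $j$. Suppose that $\gamma'$ is non-real somewhere, and choose a closed disc $K$ in its domain on which $\gamma'$ is nowhere real. Let $\xi_j\in\partial K$ maximize $|v_j|$ on $K$, and pass to a subsequence with $\xi_j\to\xi$. For large $j$, the function $v_j$ takes the value $v_j(\xi_j)$ at the four points
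\[
\xi_j\pm\tau_j,\qquad\gamma^{-1}\big(\gamma(\xi_j)\pm\tau_j\big)=\xi_j\pm\tau_j/\gamma'(\xi)+o(|\tau_j|).
\]
The directions $i$ and $i/\gamma'(\xi)$ are not parallel, so one of them is transverse to $\partial K$ at $\xi$. Hence one of the four points is interior to $K$ for large $j$. This contradicts the maximum principle.

So $\gamma'$ is real-valued, and $\gamma$ is an affine map with real non-zero slope. The identity $v\circ\gamma=v$ extends to the convex set $H\cap\gamma^{-1}(H)$. This set contains the vertical line through $\zeta_1$, which $\gamma$ maps onto the vertical line through $\zeta_2$. So $|v|$ has the same maximum on both lines. These are the maxima of $|u|$ on two Jordan curves, which are strictly nested if the lines differ. The maximum principle now proves the claim.

If $u$ were transcendental, Picard's theorem would give a non-critical value that $u$ takes at points tending to $\infty$. This contradicts the claim. Thus $u$ is a polynomial, and so is $f\circ u=u\circ g$. It follows that $f(z)\to\infty$ as $z\to\infty$, so $f$ is a polynomial. Comparing degrees gives $\deg f=q$.
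\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:smooth}
Let $f$ be a real entire function with a folded repelling periodic point $a$. Suppose that the loop $x:=f(x)$ over $\R$ has a smooth CoB transformation $\alpha$ of degree $d$ that is not constant on $W(a)$. Then $f$ is a polynomial of degree at most $d$.
\end{theorem}
\begin{proof}
Let $G$ be the abstract update. On $\R$, the map $\Psi=\alpha\circ\psi$ is non-constant and satisfies $\Psi(\lambda s)=G^N(\Psi(s))$. By Lemma~\ref{lem:poincare}(2), it extends to an entire map. Apply Lemma~\ref{lem:factor} to $\theta=(\psi,\Psi)$ and $E=f^N\times G^N$, and write $\Theta=(u,U)$. Then $u$ and $U$ are non-constant, and
\[
u\circ g=f^N\circ u,\qquad U\circ g=G^N\circ U.
\]
By Lemma~\ref{lem:growth}, $g$ is a polynomial of degree at most $d^N$.

Since $a$ is folded, $\psi$ is not injective on $\R$, so it has a local extremum at some $s_0$. It is not injective on any real neighborhood of $s_0$. Neither is $\theta$, because $\Psi=\alpha\circ\psi$ on $\R$. As $\Theta$ is locally injective, we get $h'(s_0)=0$. On the other hand, $h'(0)\ne0$, because $\psi=u\circ h$ and $\psi'(0)=1$.

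Suppose that $\deg g\le1$. Differentiating $h(\lambda s)=g(h(s))$ gives $g'=\lambda$ and $h'(\lambda s)=h'(s)$. So $h'$ is constant, a contradiction. Therefore $\deg g\ge2$, and Lemma~\ref{lem:semi} shows that $f^N$ is a polynomial of degree at most $d^N$. Iterates of a transcendental entire function are transcendental, so $f$ is a polynomial of degree at most $d$.
\end{proof}

\begin{example}
For $f(x)=2\sin x$, we have $|f(x)|\ge\frac4\pi|x|$ on $[-\frac\pi2,\frac\pi2]$. So $W(0)=[-2,2]$ and $0$ is folded, which proves the claim in Example~\ref{ex:sin}.

For $f(x)=x^3-4x$, we have $|f(x)|\ge\frac83|x|$ between the turning points $\pm2/\sqrt3$. So $W(0)$ contains these points and their images. The images exceed $\sqrt5$ in absolute value and escape to $\mp\infty$. Thus $W(0)=\R$ and $0$ is folded, which proves the first claim in Example~\ref{ex:cubic}. \qed
\end{example}

\subsection{Several Variables}

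For loops over several variables, topological entropy gives a weaker bound that is again independent of $m$. The proof is a direct combination of Yomdin's Taylor approximation~\cite{Yom} with a degree count in the spirit of Gromov~\cite{Gro}. We use the fact that $s$ real polynomials of degree at most $\delta$ in $n$ variables realize $O((s\delta)^n)$ sign patterns, for fixed $n$~\cite{PR}.

\begin{theorem}\label{thm:entropy}
Let $F:\R^n\to\R^n$ be continuous, and let $X$ be compact with $F(X)\subseteq X$. If the loop $x:=F(x)$ has a smooth CoB transformation of degree $d$ that is injective on $X$, then $h_{\mathrm{top}}(F|_X)\le n\log d$.
\end{theorem}
\begin{proof}
The transformation $\alpha$ conjugates $F|_X$ to the abstract update $G$ on $\alpha(X)$. Let $L\ge1$ be a Lipschitz constant for $G$ on the $1$-neighborhood of $\alpha(X)$. Fix $r\ge1$ and $0<\varepsilon<1$. Given $N$, cover $X$ by $O(L^{Nn/r})$ cubes, on each of which $\alpha$ is within $\varepsilon L^{-N}/4$ of a Taylor polynomial $T$ of degree less than $r$. By induction, $|G^j(\alpha(x))-G^j(T(x))|\le\varepsilon/4$ for all $j\le N$ and all points $x\in X$ of that cube.

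Compare the components of these maps $G^j\circ T$ with the points of a grid of mesh $\varepsilon/4$ in a fixed large interval. This gives $O(N)$ polynomials of degree at most $rd^N$, and hence $O((Nd^N)^n)$ sign patterns per cube. Points of $X$ with the same cube and pattern have abstract runs within $\varepsilon$ of each other up to time $N$. So the entropy is at most $n\log d+(n/r)\log L$. Let $r\to\infty$.
\end{proof}

For instance, applying $x^3-4x$ in each of $n$ coordinates gives a horseshoe of entropy $n\log3$, which survives small perturbations. No cubic map sufficiently close to this one has an injective smooth quadratic abstraction.

\section{Continuous Abstractions of One Transition}\label{sec:cont}

We now show that Theorems~\ref{thm:smooth} and~\ref{thm:entropy} fail for continuous transformations. We first abstract a nearby update exactly, and then remove the error by a conjugacy.

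\subsection{Abstracting a Nearby Update}

\begin{lemma}\label{lem:approx}
Let $F:\R^n\to\R^n$ be $C^r$ with $1\le r<\infty$, and let $K$ be compact. There are $C^r$ maps $\widetilde F$, arbitrarily $C^r$-close to $F$ on $K$, for which some $C^r$ map $w:\R^n\to\R^k$ and some quadratic map $G$ satisfy
\[
G(x,w(x))=\big(\widetilde F(x),\,w(\widetilde F(x))\big)\qquad(x\in K).
\]
\end{lemma}
\begin{proof}
By polynomial approximation, we may assume that $F$ is a polynomial. Evaluating it one product at a time, we write $F(x)=A(x,w^0(x))$, where $A$ is affine and $w^0_j=q_j(x,w^0_1,\dots,w^0_{j-1})$ with $q_j$ quadratic. Put $R_j(x,w)=w_j-q_j(x,w_1,\dots,w_{j-1})$. The triangular system $R(x,w)=\rho$ has a unique solution $w=V(x,\rho)$, where $V$ is a polynomial map and $V(x,0)=w^0(x)$. For $\varepsilon>0$, define the quadratic map
\[
G(x,w)=\big(A(x,w),\ \varepsilon^{-1}R(x,w)\big).
\]

Let $\chi$ be a smooth function of compact support that equals $1$ near $K$. Let $\mathcal B$ be the set of $C^r$ maps $w$ such that the derivatives of $w-\chi w^0$ of orders $0,\dots,r$ are bounded by $1$, and those of order $r$ are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\mathcal B$ is complete in the uniform metric. Define
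\[
(\mathcal Tw)(x)=\chi(x)\,V\Big(x,\ \varepsilon\,w\big(A(x,w(x))\big)\Big).
\]
By the chain rule, the derivatives of $x\mapsto w(A(x,w(x)))$ up to order $r$ are bounded and Lipschitz, uniformly for $w\in\mathcal B$. So the corresponding bounds for $\mathcal Tw-\chi w^0$ are $O(\varepsilon)$. The maps in $\mathcal B$ are uniformly Lipschitz, so we also have $\sup|\mathcal Tw-\mathcal Tw'|\le O(\varepsilon)\sup|w-w'|$.

For small $\varepsilon$, the operator $\mathcal T$ is therefore a contraction of $\mathcal B$. Let $w$ be its fixed point, and put $\widetilde F(x)=A(x,w(x))$. Then $\widetilde F$ is $O(\varepsilon)$-close to $F$ in $C^r$ near $K$. On $K$, the fixed point equation reads $R(x,w(x))=\varepsilon w(\widetilde F(x))$, as required.
\end{proof}

\begin{definition}
A smooth map $F:\R^n\to\R^n$ is \emph{persistent} on a compact set $X$ with $F(X)\subseteq X$ if there are a finite $r\ge1$ and a compact neighborhood $K$ of $X$ with the following property. For every $\widetilde F$ sufficiently $C^r$-close to $F$ on $K$, there is a continuous injection $h:X\to K$ with $h\circ F=\widetilde F\circ h$.
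\end{definition}

Expanding repellers and hyperbolic sets of diffeomorphisms are standard examples~\cite{KH}.

\begin{theorem}\label{thm:persist}
If $F$ is persistent on $X$, then the loop $x:=F(x)$ over $X$ has an injective continuous CoB transformation of degree two.
\end{theorem}
\begin{proof}
Take $\widetilde F,w,G$ from Lemma~\ref{lem:approx} and $h$ from the definition. The map $\alpha=(h,w\circ h)$ is continuous and injective, and
$G\circ\alpha=(\widetilde F\circ h,\ w\circ\widetilde F\circ h)=\alpha\circ F$.
\end{proof}

\subsection{Generic Polynomials}

A real polynomial is \emph{hyperbolic} if $\R$ is the union of a compact repelling hyperbolic set, the basins of hyperbolic attracting cycles, and the basin of infinity. We call it \emph{generic} if, in addition, its real critical points are non-degenerate and have infinite, pairwise disjoint forward orbits. We use two results.
\begin{itemize}
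\item Hyperbolic polynomials form an open and dense subset of the real polynomials of each degree $D\ge2$. Density is due to Kozlovski, Shen and van Strien~\cite{KSS}.
\item A smooth hyperbolic (Axiom A) map of a compact interval, with non-degenerate interior critical points whose forward orbits are infinite and pairwise disjoint, is topologically conjugate to all $C^2$-close maps. Here the maps send the boundary into itself. This goes back to Jakobson; see~\cite[Section III.2]{MS}.
\end{itemize}

\begin{theorem}\label{thm:generic}
Generic polynomials form a residual subset of the real polynomials of each degree $D\ge2$. For every generic $f$, the loop $x:=f(x)$ over $\R$ has an injective continuous CoB transformation of degree two.
\end{theorem}
\begin{proof}
A degenerate critical point, or a coincidence among iterates of critical points, imposes one of countably many algebraic conditions on the coefficients. None of them is an identity, as one sees by adding a large constant to a polynomial with $D-1$ distinct real critical values. Together with the density of hyperbolicity, this proves the first statement.

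For the second, we make the line compact. Let $b$ be the B\"ottcher map of $f$, and put $\ell(x)=\log|b^{-1}(x)|$ for large $|x|$. This function is smooth, tends to infinity with $|x|$, has non-zero derivative far out, and satisfies $\ell\circ f=D\ell$. Choose an increasing diffeomorphism $\eta:\R\to(-1,1)$ with $|\eta(x)|=1-1/\ell(x)$ for large $|x|$. Near $\pm1$, the map $f_0=\eta\circ f\circ\eta^{-1}$ satisfies
\[
1-|f_0(y)|=(1-|y|)/D.
\]
So $f_0$ is affine near each endpoint, and extends smoothly to $\R$. Each endpoint lies on, or maps to, a hyperbolic attracting cycle in $\{-1,1\}$. Thus $f_0$ satisfies the hypotheses of the stability theorem on $[-1,1]$.

Let $\widetilde F$ be $C^2$-close to $f_0$ on $[-2,2]$. The points $\pm1$ have continuations for $\widetilde F$, and these bound an invariant interval. After an affine rescaling of that interval, $\widetilde F$ is a $C^2$-small perturbation of $f_0$ on $[-1,1]$ that sends the boundary into itself. It is therefore conjugate to $f_0$. Hence $f_0$ is persistent on $[-1,1]$. If $\alpha$ is the transformation given by Theorem~\ref{thm:persist}, then $\alpha\circ\eta$ is the required one for $f$.
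\end{proof}

\begin{example}
Let $f(x)=x^3-4x$. Its two critical points are non-degenerate and escape in opposite directions. Where $|f'|\le1$ we have $|f|\ge3>\sqrt5$, so $f$ is expanding on the set of states with bounded runs. Hence $f$ is generic, which completes Example~\ref{ex:cubic}.

The map $-x^3/2$ of Example~\ref{ex:two} is a decreasing homeomorphism whose periodic orbits are one attracting fixed point and one repelling $2$-cycle. It is topologically conjugate to the generic polynomial $-(x+x^3)/2$, which has the same structure. So it too has an injective continuous quadratic abstraction when taken alone. \qed
\end{example}

\section{Conclusion and Future Directions}

We have shown that the degree of a loop can be an obstacle for every continuous basis, and that one variable and two transitions suffice for this. With one transition and a folded repelling cycle, the degree of a real entire update is an obstacle for every smooth injective basis. For generic polynomials, continuous bases remove that obstacle. In the folded case, such bases cannot be found by a search through a span of smooth functions.

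Several questions remain. We do not know whether every polynomial map, without genericity or in several variables, has an injective continuous quadratic abstraction. We also do not know whether $C^1$ regularity suffices in Theorem~\ref{thm:smooth}, or whether the hypothesis $f(0)=0$ can be dropped from Theorem~\ref{thm:two}. Finally, our lower bounds do not cover abstractions whose defining identity is required only on the guards.

\end{document}
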